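# Self-Excitation Beats Deconvolution: The Minimax Rate for Light-Tailed Hawkes Processes under Unknown Timestamp Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate Hawkes processes describe which events trigger which, and after what delay. Random errors in the timestamps preserve the integrated cumulants of the process, but these say nothing about the delays. We determine the minimax rate for learning the excitation functions themselves when the error distributions are unknown. We consider stable processes of fixed dimension whose kernels have $s\ge2$ derivatives with exponential tails, and in which every type excites itself at lag zero. The errors are centered and have an exponential moment, with no condition on their characteristic functions. For a record of length $T$, the minimax $L^2$ risk has exact order $(\log T)^{-s}$, the same as for known Gaussian errors. This is faster than deconvolution. Under Gaussian errors, the risk for a kernel pointing into a type that excites nothing is at least of order $(\log T)^{-3s/4}$. Cumulant spectra of any fixed order, known to accuracy $1/T$, meet the same barrier. The proof uses the nonlinearity of branching to read high frequencies of the kernels from low-frequency statistics of the data.

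## 1. Introduction

In an epidemic, a neural circuit or an order book, the time that an influence takes matters as much as its existence. A multivariate Hawkes process (MHP) stores this information in a matrix of excitation functions, or kernels, $G_{ij}(t)$. The integral of a kernel measures the strength of a link, and its shape gives the distribution of the delay.

Recorded times, however, are seldom the true ones. An infection is dated by its symptoms, and a spike by a threshold crossing. Trouleau et al. (2021) modeled such errors as *random translations*, in which each event is moved by an independent amount of unknown distribution. They showed that integrated cumulants are unchanged, which gives a route to the integrals of the kernels. They also explained why the Wiener–Hopf method for recovering the kernels themselves breaks down. This leaves open how accurately any method can recover them.

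The question looks like a deconvolution problem, in which the noise damps high frequencies and the resolution ends where the damping overwhelms the data. We show that this picture is wrong for self-exciting processes. An event has descendants, each with its own error, and together they locate their ancestor better than its own timestamp does.

We work with smooth, exponentially decaying kernels, positive self-excitation at lag zero, and centered noise with an exponential moment. In this setting we prove three results.

- The minimax rate for kernels with $s$ derivatives is $(\log T)^{-s}$. One estimator attains it for all admissible noise laws, and known Gaussian noise is already as hard as the worst unknown noise (Theorem 1).
- Statistics built from a *fixed* frequency band, known to accuracy $\varepsilon$, give the Fourier transforms of the kernels to accuracy $\varepsilon^c$ up to frequency $c\log(1/\varepsilon)$ (Theorem 2).
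- Under Gaussian noise, this rate is lost if a type may have no offspring, or if only cumulants of bounded order are available, to accuracy $1/T$ (Theorem 3).

## 2. Related Works

With exact timestamps, kernels can be learned nonparametrically by model selection (Reynaud-Bouret & Schbath, 2010) or from second-order statistics (Bacry & Muzy, 2016). Achab et al. (2017) learn their integrals using the cumulant formulas of Jovanović et al. (2015).

The closest work is Trouleau et al. (2021), whose noise model we adopt. Its guarantee is asymptotic and concerns integrated kernels. We do not use its time-resolved cumulant formulas. These attach new shifts to each parent–child link, whereas all links of an event share one shift; the integrated formulas are unaffected. Trouleau et al. (2019) treat one constant shift per type, and Deutsch & Ross (2021) fit univariate models by approximate Bayesian computation. Spectral methods handle binned counts (Cheysson & Lang, 2022) and spurious events (Bonnet et al., 2024) in parametric models. We know of no earlier nonparametric rate for kernels under random translations.

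For densities with $s$ derivatives, the classical rate under Gaussian noise is $(\log n)^{-s/2}$ (Fan, 1991). Compact support improves it to $(\log\log n/\log n)^s$ (Meister, 2007). Gassiat et al. (2022) obtain the latter rate with unknown noise for signals with dependent coordinates, in a line of work that goes back to Kotlarski (1967). Our low-frequency step is in the same spirit. Our final rate is faster than both, although the kernels need not have compact support.

The idea that harmonics or high-order cumulants improve resolution comes from microscopy (Gustafsson, 2005; Dertinger et al., 2009). Nonlinear interactions play a similar role in inverse problems for waves (Kurylev et al., 2018). Controlling coefficients through a singularity is standard in analytic combinatorics (Flajolet & Odlyzko, 1990). The new ingredient here is a construction that inverts the first $m$ harmonics of an MHP with a loss of only $C^m$.

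## 3. Preliminaries

We write $\hat f(\omega)=\int e^{\mathrm i\omega t}f(t)\,dt$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the class parameters $d,s,M$ defined below.

### 3.1. Multivariate Hawkes Process and Random Translations

A stationary MHP with $d$ types has conditional intensities
$$\mu_i+\sum_{j=1}^d\int_{-\infty}^tG_{ij}(t-t')\,dN_j(t'),$$
where $G_{ij}\ge0$ vanishes on $(-\infty,0)$. Its mean intensities satisfy $\Lambda=\mu+\hat G(0)\Lambda$. Each event of type $i$ is shifted by an independent variable with law $F_i$ and characteristic function $\varphi_i$. We observe the types and recorded times of the events recorded in $[0,T]$.

Fix an integer $s\ge2$ and a number $M>1$. The class $\Theta$ consists of all $\theta=(\mu,G,F)$ such that:

- **(A1)** $1/M\le\mu_i\le M$, and $\hat G(0)$ has spectral radius at most $1-1/M$.
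- **(A2)** $\sum_{k\le s}\|e^{t/M}G_{ij}^{(k)}\|_{L^2(0,\infty)}\le M$.
- **(A3)** $G_{ii}(0+)\ge1/M$.
- **(A4)** $F_i$ has mean zero and $\int e^{|x|/M}dF_i(x)\le M$.

Cross-kernels may vanish. The noise may be asymmetric or discrete, and $\varphi_i$ may have zeros.

### 3.2. Poisson Cluster Representation

The recorded process is a Poisson superposition of clusters (Hawkes & Oakes, 1974). Immigrants of type $j$ arrive at rate $\mu_j$. An event of type $j$ at true time $x$ has children of type $i$ at rate $G_{ij}(\cdot-x)$.

Under $\mathbb E_j$, let $\mathcal C$ be the collection of pairs (type, recorded time) in the cluster of a type-$j$ immigrant born at time $0$. Let $\mathcal P$ be the intensity measure of the Poisson process of all clusters. The branching is uniformly subcritical, and remains so when $G$ is weighted by $e^{ct}$. Hence
$$\mathbb E_je^{c|\mathcal C|}\le C,\qquad \mathbb E_j\sum_{(i,t)\in\mathcal C}e^{c|t|}\le C.\tag{1}$$

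### 3.3. The Generating Functional

A *probe* is a vector $a=(a_1,\dots,a_d)$ of finite sums of terms $we^{\mathrm i\omega t}$. For any absolutely convergent sum of such terms, $\|\cdot\|$ is the sum of the moduli of the coefficients, and $\langle\cdot\rangle$ is the time average. For $\|a\|\le1$, define
$$J_\theta(a)=\sum_j\mu_j\Big\langle x\mapsto\mathbb E_j\prod_{(i,t)\in\mathcal C}a_i(x+t)\Big\rangle .$$
Up to an additive constant, this is the generating functional of the factorial cumulants per unit time, evaluated at $a-1$. It involves cumulants of every order.

Let $\pi_i=\exp(-\sum_k\hat G_{ki}(0))$ be the probability that an event of type $i$ is childless. Put
$$\nu_i=\pi_i\mu_i,\qquad H_{ij}=\pi_iG_{ij},\qquad h_{ij}=\hat H_{ij}.$$
As operators, $H_{ij}$, $H^*_{ij}$ and $\varphi_i$ multiply $e^{\mathrm i\omega t}$ by the symbols $h_{ij}(\omega)$, $h_{ij}(-\omega)$ and $\varphi_i(\omega)$. For $\|a\|\le c$, the contraction principle gives a unique small solution of
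$$u_j=a_j\exp\Big(\sum_iH_{ij}u_i\Big).\tag{2}$$
Set $S_\theta(a)=\sum_j\nu_j\langle u_j\rangle$. Conditioning on the children of the immigrant shows that $\pi_j^{-1}\mathbb E_j\prod a_i(x+t)$ solves (2) with $\varphi a$ in place of $a$. Therefore
$$J_\theta(a)=S_\theta(\varphi a).\tag{3}$$

The functional $S$ is bounded and holomorphic in small $a$, bounded $\nu$, and arbitrary bounded symbols. Iterating (2) expands it into monomials. Each monomial is a product of coefficients of $a$ whose frequencies sum to zero, and of symbols evaluated at sub-sums of those frequencies.

Define the adjoint variables by
$$n_i=u_iY_i,\qquad Y_i=\nu_i+\sum_jH^*_{ij}n_j.\tag{4}$$
Differentiate (2), multiply by $Y_j$, sum over $j$ and average. For fixed $\nu$, this gives
$$\delta S=\sum_{i,j}\langle n_j\,\delta H_{ij}u_i\rangle+\sum_j\big\langle Y_j\,e^{\sum_iH_{ij}u_i}\,\delta a_j\big\rangle.\tag{5}$$

## 4. Methodology

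This section defines the estimator and states the results. All proofs are in the Appendix.

### 4.1. The Estimator

Let $q\ge4$ be a constant depending only on $d,s,M$, which is fixed in Appendix A.3. A *$q$-probe* has at most $q$ terms, frequencies in $[-q,q]$, and norm at most one.

Let $I=[-c_1\log T,c_1\log T]$, with $c_1$ small. Let $\tilde N_i$ count the recorded events of type $i$, and put $\tilde N=\sum_i\tilde N_i$. We use the statistics
$$X(a)=\prod_{\text{recorded }(i,t),\ t\in I}a_i(t),\qquad \tilde N([0,1])\,X(a),\qquad\tilde N_i([0,1]),\tag{6}$$
indexed by all $q$-probes and all types. Average them over the shifts of the record by $\sqrt T,2\sqrt T,\dots,(\lfloor\sqrt T\rfloor-1)\sqrt T$.

The estimator $\theta_T=(\mu_T,G_T,F_T)\in\Theta$ minimizes, to within $T^{-1/8}$, the supremum distance between these averages and their expectations. It can be chosen measurably from a countable subset of $\Theta$ whose expectations are dense.

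### 4.2. The Minimax Rate

**Theorem 1.**

*(a) For all large $T$,*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|G_T-G\|_{L^2}\le C(\log T)^{-s}.$$
*With probability at least $1-C/T$, the errors on $\mu$ and on $\int G$ are at most $T^{-c}$.*

*(b) Fix $\sigma>0$, and let $M$ be large enough in terms of $s$ and $\sigma$. On the subclass of $\Theta$ where every $F_i$ is $\mathcal N(0,\sigma^2)$, every estimator has maximal $L^2$ risk at least $c(\log T)^{-s}$ for large $T$. Here $c$ may depend on $\sigma$.*

The upper bound rests on a deterministic stability result. Call $\theta,\theta'\in\Theta$ *$\varepsilon$-close* if $|\Lambda-\Lambda'|\le\varepsilon$ and $|J_\theta(a)-J_{\theta'}(a)|\le\varepsilon$ for all $q$-probes $a$.

**Theorem 2.** *If $\theta,\theta'\in\Theta$ are $\varepsilon$-close and $\varepsilon$ is small enough, then*
$$|\mu-\mu'|+\sup_{|\omega|\le c\log(1/\varepsilon)}|\hat G(\omega)-\hat G'(\omega)|\le\varepsilon^c,\qquad\|G-G'\|_{L^2}\le C\big(\log(1/\varepsilon)\big)^{-s}.$$

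To see the mechanism, take one type and a probe proportional to $z=e^{\mathrm i\eta t}$, with $\eta$ large but fixed. By (A3), the kernel acts on the harmonics of $z$ almost as an integration. After rescaling, (2) then has the approximate solution $z/(1-z)$, which contains every harmonic with equal weight. By (3), the noise acts only on the probe, so it does not damp these harmonics.

The difficulty is that the $m$-th harmonic is observed mixed with all lower ones. Removing them one at a time with crude bounds loses a factor $C^{m^2}$. We tune the probes so that the pole of the solution stays at a fixed place, and this reduces the loss to $C^m$.

### 4.3. Limits of Deconvolution and of Fixed-Order Cumulants

By *cumulant spectra* we mean the Fourier transforms of the reduced factorial cumulant measures of the recorded process. Their values at zero determine the integrated cumulants.

**Theorem 3.** *Let all types have a known noise law that satisfies (A4) and $|\varphi(\omega)|\le Ce^{-c|\omega|^\kappa}$ for some $\kappa>1$. Let $M$ be large, and put $r_T=(\log T)^{-s(1+1/\kappa)/2}$. The following hold for large $T$, with constants that may depend on the noise law and on $k$.*

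*(a) For each fixed $k$, there are two models in $\Theta$ whose kernels differ by at least $cr_T$ in $L^2$, while their cumulant spectra of orders up to $k$ differ uniformly by at most $1/T$.*

*(b) If $d\ge2$ and (A3) is dropped for one type, every estimator has maximal $L^2$ risk at least $cr_T$. This already holds for a kernel pointing into a type without offspring.*

For Gaussian noise, $r_T=(\log T)^{-3s/4}$.

## 5. Conclusion

Under (A1)–(A4), the kernels of a randomly translated MHP can be learned without knowing the noise, and the optimal rate is $(\log T)^{-s}$. Link strengths are learned at a polynomial rate by the same estimator. The results are information-theoretic: the estimator uses $s$ and $M$, and we make no claim about its computational cost. We also leave open the optimal rates for heavy tails and for restricted classes of rough noise.

## Appendix

### A.1. Bounded Frequencies

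By (A2) and (A4), the functions $h_{ij}$ and $\varphi_i$ are holomorphic and uniformly bounded in a fixed strip around $\mathbb R$. We use the following form of the two-constants theorem.

**(TC)** Let $f$ be holomorphic and bounded by $C$ in such a strip. If $|f|\le\varepsilon$ on a subinterval of $[-B,B]$ of length $c$, then $|f|\le C_B\varepsilon^{c_B}$ on $[-B,B]$.

**Lemma 1.** *If $\theta,\theta'$ are $\varepsilon$-close, then for every $B$,*
$$|\nu-\nu'|+\sup_{|\omega|\le B}\big(|\varphi-\varphi'|+|h-h'|\big)(\omega)\le C_B\varepsilon^{c_B}.$$

*Proof.* Call a quantity *determined* if its values under the two models differ by at most $C\varepsilon^c$. By Cauchy's estimates, the Taylor coefficients of $J$ of fixed order are determined. Fix $j$ and write $h=h_{jj}$. The constant probe $a_j=w$ gives $J=\nu_j(w+h(0)w^2+\cdots)$. So $\nu_j$ and $h(0)$ are determined, with error $O(\varepsilon)$.

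*Noise.* Let $x$ range over a small fixed circle around zero. Take $a_j=xe^{-xh(0)}(1+f)$, with the other components zero. Writing $u_j=x(1+U)$ turns (2) into
$$\log(1+U)-xH_{jj}U=\log(1+f).\tag{7}$$
Put $\Psi(\omega)=(1-xh(\omega))^{-1}$ and $\ell=\nu_jx\Psi(0)$. Let $f=\sum_{v\le k}w_ve^{\mathrm i\omega_vt}$ with $\sum_v\omega_v=0$, and write $\Psi_v=\Psi(\omega_v)$. Expanding (7) shows that the coefficient of $w_1\cdots w_k$ in $S/\ell$ is
$$\Psi_1\Psi_2-1\quad(k=2),\qquad 2-2\Psi_1\Psi_2\Psi_3+\sum_{v}\Psi_v\Psi(-\omega_v)\Big(\prod_{v'\ne v}\Psi_{v'}-1\Big)\quad(k=3).\tag{8}$$

Take the frequencies $(\omega,\omega,-2\omega)$ with $|\omega|\le c$. By (A2) and (A3), $|h(\omega_v)|\ge c$. By (3), the third-order coefficient of $J/\ell$ is the one in (8) multiplied by $\Phi=\varphi_j(\omega)^2\varphi_j(-2\omega)$. It is a rational function of $x$ that tends to $2\Phi$ at infinity. Its denominator $\prod_{v,\pm}(1-xh(\pm\omega_v))$ has leading coefficient at least $c$. Cross-multiplying the functions of the two models and comparing the coefficients of $x^{12}$ gives $|\Phi-\Phi'|\le C\varepsilon$.

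Thus $\chi=\log(\varphi_j/\varphi_j')$ satisfies $|\chi(2\omega)|\le2|\chi(\omega)|+C\varepsilon$ near zero. Since the noise is centered, $|\chi(\omega)|\le C\omega^2$. Iterating $k$ times gives $|\chi(\omega)|\le C(2^{-k}+2^k\varepsilon)$, and hence $|\chi|\le C\sqrt\varepsilon$. So all $\varphi_j$ are determined on $[-c,c]$. By (3), $S$ is then determined on small $q$-probes with frequencies in that interval.

*Self-kernels.* The case $k=2$ of (8) determines $(1-xh(\omega))(1-xh(-\omega))$, and therefore $\operatorname{Re}h$ and $|h|^2$. We have $\int tH_{jj}\ge c$ and $\int t^3H_{jj}\le C$. So $\operatorname{Im}h\ge c$ on $[\omega_0,2\omega_0]$ for a small fixed $\omega_0$, and $h$ is determined there.

*Cross-kernels.* Let $i\ne j$. By (5), the derivative of $S$ at $f=0$ in the direction $\delta a_i=1$ is
$$e^{xh_{ji}(0)}\big(\nu_i+h_{ij}(0)\ell\big)=\nu_i\Psi(0)\,e^{xh_{ji}(0)}(1+\beta x),\qquad\beta=\frac{\nu_jh_{ij}(0)}{\nu_i}-h(0).$$
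Divide by $\nu_i\Psi(0)$ and take logarithms. The coefficient of $x^3$ is $\beta^3/3$, and $\beta$ is real. Hence $h_{ij}(0)$ is determined for all $i\neq j$.

Now take $f=we^{-\mathrm i\omega t}$. To first order in $w$,
$$u_j=x\big(1+\Psi(-\omega)f\big),\qquad n_j=\ell\big(1+\Psi(\omega)\Psi(-\omega)f\big).$$
Use (5) in the direction $\delta a_i=e^{\mathrm i\omega t}$, extract the coefficient of $w$, and divide by $e^{xh_{ji}(0)}\ell\Psi(\omega)\Psi(-\omega)$. The result is
$$h_{ij}(\omega)+\big(1-xh(\omega)\big)\Big(\frac{\nu_i}{\nu_j}\big(1-xh(0)\big)+xh_{ij}(0)\Big)h_{ji}(-\omega).$$
For $\omega\in[\omega_0,2\omega_0]$, this quadratic polynomial in $x$ is determined. Its value at $x=1/h(\omega)$ is $h_{ij}(\omega)$. Finally, (TC) extends all the estimates to $[-B,B]$. ∎

### A.2. Probes with Prescribed Singularities

**Sequence spaces.** Let $z\zeta=\rho$, with $|\rho|<1/2$. We consider series
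$$f=\sum_{l\ge0}f_lz^l+\sum_{l\ge1}f_{-l}\zeta^l.$$
For $\rho\ne0$, these are Laurent series on $|\rho|<|z|<1$. For $\rho=0$, they are pairs of power series with a common constant term. Let $\mathbb A_\gamma$ be the space with norm $\sup_l(1+|l|)^\gamma|f_l|$. Direct summation gives the following facts, with operations that are bounded and holomorphic in $\rho$.

- **(F1)** Multiplication maps $\mathbb A_2\times\mathbb A_\gamma$ to $\mathbb A_\gamma$ for $0\le\gamma\le2$, and $\mathbb A_1\times\mathbb A_{1/2}$ to $\mathbb A_0$.
- **(F2)** If $g\in\mathbb A_\gamma$ with $\gamma>1$, then $\frac g{1-z}=g|_{z=1}\frac z{1-z}+\tilde g$ with $\tilde g\in\mathbb A_{\gamma-1}$. Moreover, $\tilde g_{-l}=O(l^{-\gamma})$ for $l\ge1$. The same holds with $z$ and $\zeta$ exchanged.

Also, $(1-z)^\beta$ and $(1-\zeta)^\beta$ are bounded in $\mathbb A_2$ for $1\le\beta\le C$.

**The rescaled system.** Fix $\eta\ge1$ and two types $i_1=i$ and $i_2=j$, possibly equal. Put
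$$\alpha_1=\mathrm iH_{ii}(0+)/\eta,\qquad\alpha_2=-\mathrm iH_{jj}(0+)/\eta.$$
For $b,b'\in\{1,2\}$, define operators that annihilate constants and multiply the coefficient of index $l\ne0$ by
$$\Gamma_{b'b}(l)=h_{i_{b'}i_b}(l\eta)/\alpha_{b'},\qquad\Gamma^*_{bb'}(l)=h_{i_bi_{b'}}(-l\eta)/\alpha_{b'}.$$

Two integrations by parts give $h_{ij}(\omega)=\mathrm iH_{ij}(0+)/\omega+O(\omega^{-2})$. So each symbol has the form $\text{const}/l+\eta^{-1}e(l)$, with a bounded constant and $|e(l)|\le C/l^2$. We will need the following constants.

| Symbol | $\Gamma_{11}$ | $\Gamma_{22}$ | $\Gamma_{12}$ | $\Gamma_{21}$ | $\Gamma^*_{11}$ | $\Gamma^*_{22}$ |
|---|---|---|---|---|---|---|
| Constant | $1$ | $-1$ | $\lambda_1$ | $-\lambda_2$ | $-1$ | $1$ |

Here $\lambda_1=H_{ij}(0+)/H_{ii}(0+)$ and $\lambda_2=H_{ji}(0+)/H_{jj}(0+)$ lie in $[0,C]$. Keeping the sequences $e(l)$ fixed, we replace the factor $\eta^{-1}$ by a complex variable $y$.

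Fix an integer $L\ge2$ such that $L\ge1+2\max(\lambda_1,\lambda_2)$ throughout $\Theta$. For $k\in\{1,2\}$, $p\in\mathbb C$ and $\vartheta\in\mathbb C^2$, consider
$$A_1=\beta_1z(1-\zeta)^L,\qquad A_2=(p+\beta_2\zeta)(1-\zeta)^{k-1}(1-z)^L,$$
$$U_b=A_b\exp\Big(\sum_{b'}\Gamma_{b'b}U_{b'}\Big),\tag{9}$$
$$W_b=U_bY_b,\qquad Y_b=\vartheta_b+\sum_{b'}\Gamma^*_{bb'}W_{b'}.\tag{10}$$
When needed, a superscript $(k)$ records the value of $k$.

**Lemma 2.** *There are $r_0,c,C>0$, independent of $\eta$, with the following property. For $|y|,|p|,|\rho|\le r_0$, equations (9)–(10) have a solution $(\beta,U,W)$ that is holomorphic in $(y,p,\rho)$. The pair $(\beta,U)$ does not depend on $\vartheta$, and $W$ is linear in $\vartheta$. Moreover:*

*(i) $|\beta_b|+|U_{b,l}|\le C$ and $|W_{b,l}|\le C|\vartheta|/(1+|l|)$.*

*(ii) At $\rho=0$, we have $U_{2,0}=p$, and $U_{1,l}=W_{1,l}=0$ for $l\le0$. The coefficients of $U$ and $W$ with $l\ge0$ do not depend on $k$. For $m\ge1$, $|U_{1,m}-1|+|U_{2,m}|\le C(|y|+|p|)$.*

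*(iii) At $\rho=0$,*
$$U^{(2)}_{2,-m}W^{(1)}_{2,-m}-U^{(1)}_{2,-m}W^{(2)}_{2,-m}=\vartheta_2D_m(y,p),$$
*where $|\partial_pD_m(y,0)|\ge1/m$ for all $m\ge2$ and $|y|\le c$.*

*Proof.* **Step 1: solving (9).** We look for
$$U_1=\frac z{1-z}+f_1,\qquad U_2=\frac{k\zeta}{1-\zeta}+f_2,\qquad f_b\in\mathbb A_1.$$
The two exponents in (9) are then
$$-\log(1-z)-k\lambda_2\log(1-\zeta)+R_1,\qquad-\lambda_1\log(1-z)-k\log(1-\zeta)+R_2.$$
Each $R_b\in\mathbb A_2$ has no constant term, is polynomial in $(f,y)$, and vanishes at $(f,y)=0$. So (9) reads $U_1=P_1/(1-z)$ and $U_2=P_2/(1-\zeta)$, where
$$P_1=\beta_1z(1-\zeta)^{L-k\lambda_2}e^{R_1},\qquad P_2=(p+\beta_2\zeta)(1-z)^{L-\lambda_1}e^{R_2}$$
belong to $\mathbb A_2$.

By (F1) and (F2), the differences between the two sides define a holomorphic map of $(f,\beta;y,p,\rho)$. It is uniformly bounded on a fixed neighborhood of the base point
$$f=0,\qquad\beta=(1,k),\qquad y=p=\rho=0.$$
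It takes values in $(\mathbb A_1\oplus\mathbb C\frac z{1-z})\times(\mathbb A_1\oplus\mathbb C\frac\zeta{1-\zeta})$. It vanishes at the base point, because $z\zeta=0$ there.

We invert its derivative in $(f,\beta)$ at the base point. The coefficients $\delta f_{1,l}$ for $l\le0$ and $\delta f_{2,l}$ for $l\ge0$ equal the corresponding coefficients of the right-hand side. They contribute terms of the form $\text{const}+O(1/m)$ to the other equations. What remains is two scalar problems,
$$x_m-\delta\beta-k\sum_{1\le l<m}\frac{x_l}l=g_\infty+g_m\quad(m\ge1),\qquad g_m=O(1/m),$$
where $k$ is replaced by $1$ for the first component.

For $x_m=O(1/m)$, put $t_m=\sum_{l\ge m}x_l/l$. The problem is equivalent to $\delta\beta=-g_\infty-kt_1$ and $x_m+kt_m=g_m$. Since $x_m=m(t_m-t_{m+1})$, the last equation reads
$$t_m=\frac{g_m+mt_{m+1}}{m+k}.$$
It has exactly one solution that tends to zero, and this solution satisfies $|t_m|\le\sum_{l\ge m}|g_l|/l=O(1/m)$. Hence $x_m=O(1/m)$, and the inverse is uniformly bounded. The holomorphic implicit function theorem gives a bounded solution $(f,\beta)$ on a polydisc of uniform radius.

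**Step 2: solving (10) in $\mathbb A_{1/2}$.** The operators $\Gamma^*$ map $\mathbb A_{1/2}$ to $\mathbb A_{3/2}$. By (F1) and (F2), the operator
$$W\mapsto\Big(W_b-U_b\sum_{b'}\Gamma^*_{bb'}W_{b'}\Big)_{b=1,2}$$
is bounded from $\mathbb A_{1/2}^2$ to $(\mathbb A_{1/2}\oplus\mathbb C\frac z{1-z})\times(\mathbb A_{1/2}\oplus\mathbb C\frac\zeta{1-\zeta})$. It is holomorphic in the parameters.

At the base point, inverting it reduces as in Step 1 to the triangular problems
$$x_m+k\sum_{1\le l<m}\frac{x_l}l=g_\infty+g_m,\qquad g_m=O(m^{-1/2}).$$
Now put $t_m=g_m-x_m$. Then $t_1=-g_\infty$ and $mt_{m+1}=(m-k)t_m+kg_m$. For $m\ge2$ this gives $m|t_{m+1}|\le(m-1)|t_m|+2|g_m|$, so $t_m=O(m^{-1/2})$.

The inverse is therefore uniformly bounded at the base point, and hence on a smaller polydisc. Applying it to $(\vartheta_bU_b)_b$ solves (10).

**Step 3: improving to $\mathbb A_1$.** We treat $W_2$; the argument for $W_1$ is symmetric, with $k=1$. Assume $|\vartheta|\le1$. In this step, a subscript $m$ denotes the coefficient of $\zeta^m$.

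The function $W_2=P_2Y_2/(1-\zeta)$ lies in $\mathbb A_{1/2}$, and $P_2|_{\zeta=1}=k$. By (F2), $Y_2|_{\zeta=1}=0$ and $Z=Y_2/(1-\zeta)\in\mathbb A_{1/2}$. Also by (F2), $(W_1)_m=O(m^{-3/2})$. The form of the symbols in (10) thus gives
$$-m(Y_2)_m=(W_2)_m+O(m^{-3/2}).$$
Substitute $Y_2=(1-\zeta)Z$ and $W_2=k\zeta Z+(1-\zeta)f_2Z$ to obtain
$$mZ_m-(m-k)Z_{m-1}=g_m,\qquad g_m=(f_2Z)_{m-1}-(f_2Z)_m+O(m^{-3/2}).$$

Since $f_2Z\in\mathbb A_0$, the partial sums of $g$ are bounded. For $k=1$, summation gives $mZ_m=O(1)$. For $k=2$, multiply by $m-1$ and sum by parts to get $m(m-1)Z_m=O(m)$. The coefficients of $z^l$ in $Z$ are $O(l^{-3/2})$, by (F2). Thus $Z$ and $W_2=P_2Z$ are bounded in $\mathbb A_1$. This proves (i).

**Step 4: the slice $\rho=0$.** Here the coefficients with $l\ge0$ satisfy a closed system, and so do those with $l\le0$. By the calculation in Step 1, each half of (9) has a unique solution near the base point. Each half of (10) is then triangular.

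In the nonnegative half, the inputs are $\beta_1z$ and $p(1-z)^L$, and $k$ does not appear. In the nonpositive half, $A_1=0$. Thus $U_1=W_1=0$ there, and $W_2$ is proportional to $\vartheta_2$. The Schwarz lemma gives $\|f_b\|_{\mathbb A_1}\le C(|y|+|p|)$. This proves (ii).

For (iii), first set $y=0$ and $\vartheta_2=1$. The nonpositive half of (9) is solved by
$$\beta_2=k-p,\qquad U_2=p+\frac{k\zeta}{1-\zeta}.$$
Equation (10) becomes $-\zeta Y_2'=U_2Y_2-p$. With $Y_2=(1-\zeta)^kV$, it reads $\zeta V'+pV=p(1-\zeta)^{-k}$. So the coefficient of $\zeta^m$ in $V$ is $\binom{m+k-1}mp/(m+p)$. Since $W_{2,-m}=-mY_{2,-m}$, for $m\ge2$ we obtain
$$W^{(1)}_{2,-m}=\frac{pm}{(m+p)(m+p-1)},\qquad W^{(2)}_{2,-m}=\frac{-2p(1-p)m}{(m+p)(m+p-1)(m+p-2)}.$$
Consequently,
$$D_m(0,p)=\frac{2pm(m-1)}{(m+p)(m+p-1)(m+p-2)}.$$

Its derivative at $p=0$ is $2/(m-2)$ for $m\ge3$. For $m=2$ the singularity is removable, and the derivative is $-3$. By (i), $|D_m|\le C/m$ on the polydisc. Cauchy's estimates then give $|\partial_pD_m(y,0)-\partial_pD_m(0,0)|\le C|y|/m$, which proves (iii). ∎

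### A.3. Proof of Theorem 2

**Choice of constants.** Fix $\eta_0$ so large that, for $\eta\ge\eta_0$ and $y=1/\eta$, Lemma 2(iii) applies and $C|y|\le1/4$ in Lemma 2(ii). Let $q$ be an integer larger than $4L+2$ and $L(\eta_0+1)$.

The function $\eta\mapsto\prod_i\prod_{l=1}^L\varphi_i(l\eta)$ equals one at zero. By (TC), its modulus is at least $c$ somewhere in $[\eta_0,\eta_0+1]$. It is also Lipschitz. So there is an interval $I_0\subset[\eta_0,\eta_0+1]$ of length at least $c$ on which
$$|\varphi_i(l\eta)|\ge c\qquad\text{for all } i \text{ and all } |l|\le L.$$
Choose a constant $B\ge q$ such that every $\omega\ge B$ equals $m\eta$ for some $\eta\in I_0$ and some integer $m\ge2$.

**The probes.** Fix $\eta\in I_0$, types $i,j$, and a small constant $r$. Take $y=1/\eta$, $|p|=r$ and $|\rho|\le r$. Substitute $z=\sqrt r\,e^{\mathrm i\eta t}$ and $\zeta=\rho/z$. With the solution of Lemma 2 for the model $\theta$, put
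$$u_b=\frac{U_b}{\alpha_b},\qquad n_b=\frac{W_b}{\alpha_b},\qquad a_b=\frac{A_b}{\alpha_b}\exp\Big(-\sum_{b'}h_{i_{b'}i_b}(0)\,u_{b',0}\Big).$$

Choose $\vartheta$ to solve the linear equations
$$\vartheta_b=\nu_{i_b}+\sum_{b'}h_{i_bi_{b'}}(0)\,n_{b',0}.$$
The constant terms of $U$ and $W$ vanish at $p=\rho=0$, so they are $O(r)$ and $O(r|\vartheta|)$ respectively. Hence $\vartheta$ is unique, holomorphic in $\rho$, and satisfies $\vartheta_b=\nu_{i_b}+O(r)$. At $\rho=0$ it does not depend on $k$.

Let $a(\rho)$ be the probe that places $a_1$ on type $i$ and $a_2$ on type $j$. Place $u_b$ and $n_b$ in the same way, adding the two components when $i=j$. All three have norm $O(\sqrt r)$. By (9) and (10), $u$ and $n$ are therefore the solutions of (2) and (4) for $a(\rho)$.

The frequencies of $a(\rho)$ are $l\eta$ with $|l|\le L$. So for small $r$, $a/\varphi$ is a small $q$-probe. By (3),
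$$S_{\theta'}(a)-S_\theta(a)=\big[S_{\theta'}(a)-S_{\theta'}(\varphi'a/\varphi)\big]+\big[J_{\theta'}(a/\varphi)-J_\theta(a/\varphi)\big].$$
Write $\Delta=h'-h$. By Lemma 1, there is $\tau=\varepsilon^c$ such that
$$|S_{\theta'}(a(\rho))-S_\theta(a(\rho))|\le\tau^2,\qquad|\nu-\nu'|\le\tau^2,\qquad\max_{i,j}\sup_{|\omega|\le B}|\Delta_{ij}(\omega)|\le\tau^2.\tag{11}$$
From now on, $r$ is fixed.

**Extracting one harmonic.** Let $d_l=\max_{i,j}|\Delta_{ij}(l\eta)|$, so that $d_{-l}=d_l$. Suppose that $m\ge2$ and $d_0,\dots,d_m\le\tau$.

For $l>0$, the coefficient of $e^{-\mathrm il\eta t}$ in $a(\rho)$ is divisible by $\rho^l$. By the expansion in Section 3.3, a monomial of $S$ that contains a symbol at $\pm l\eta$ is also divisible by $\rho^l$. So the coefficient of $\rho^m$ in $S(a(\rho))$ involves only the symbols with $|l|\le m$.

This coefficient is a holomorphic function of those symbols and of $\nu$, bounded by $Cr^{-m}$ on a fixed neighborhood. We expand it to first order at $\theta$, keeping the probe fixed. By (5) and (11),
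$$\Big|\sum_{|l|\le m}\sum_{b,b'}\Delta_{i_bi_{b'}}(l\eta)\,[\rho^{m-|l|}]\big(u_{b,l}\,n_{b',-l}\big)\Big|\le Cr^{-m}\tau^2.$$
By Lemma 2(i) and Cauchy's estimates, the coefficient that multiplies $\Delta_{i_bi_{b'}}(l\eta)$ is at most $Cr^{|l|-m}/(1+|l|)$ in modulus.

The terms with $l=\pm m$ are evaluated at $\rho=0$. By Lemma 2(ii), for $k=1,2$,
$$\big|\xi\,n^{(k)}_{2,-m}+\xi'u^{(k)}_{2,-m}\big|\le E_m:=Cr^{-m}\Big(\tau^2+\sum_{l=0}^{m-1}\frac{r^ld_l}{1+l}\Big),$$
where
$$\xi=\Delta_{ij}(m\eta)\,u_{1,m}+\Delta_{jj}(m\eta)\,u_{2,m},\qquad\xi'=\sum_{b'}\Delta_{ji_{b'}}(-m\eta)\,n_{b',m}$$
do not depend on $k$. Eliminating $\xi'$ between the two inequalities gives $|\xi D_m(y,p)|\le CE_m$.

By Lemma 2(iii) and Cauchy's estimate, some $p$ with $|p|=r$ has $|D_m(y,p)|\ge r/m$. For this $p$, we get $|\xi|\le CmE_m$. When $i=j$, Lemma 2(ii) gives $|u_{1,m}+u_{2,m}|\ge c$, so $|\Delta_{jj}(m\eta)|\le CmE_m$. When $i\ne j$, the same bound for $\Delta_{ij}(m\eta)$ now follows from $|u_{1,m}|\ge c$ and $|u_{2,m}|\le C$.

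Thus $x_l=r^ld_l/(1+l)$ satisfies $x_m\le C(\tau^2+\sum_{l<m}x_l)$. The same holds with $m$ replaced by any of $2,\dots,m$, and (11) gives $x_0,x_1\le\tau^2$. By induction,
$$d_0,\dots,d_m\le\tau\quad\Longrightarrow\quad d_m\le C^m\tau^2.\tag{12}$$

**Reaching frequency $c\log(1/\varepsilon)$.** Let $\omega_*$ be the first positive frequency at which $\max_{i,j}|\Delta_{ij}|=\tau$, if there is one. By (11), $\omega_*>B$, so $\omega_*=m\eta$ with $\eta\in I_0$ and $m\ge2$. Then (12) gives $\tau\le C^m\tau^2$, and hence $m\ge c\log(1/\varepsilon)$. Therefore
$$\max_{i,j}|\Delta_{ij}(\omega)|\le\tau\qquad\text{for }|\omega|\le\Omega:=c\log(1/\varepsilon).$$
The identity $\pi_i\Lambda_i=\nu_i+\sum_jh_{ij}(0)\Lambda_j$ gives $|\pi-\pi'|\le C\tau$. Dividing $\nu_i$ and $h_{ij}$ by $\pi_i$ proves the first assertion.

**The $L^2$ bound.** The kernels may jump at zero, so the high frequencies need a short argument. Integrating by parts $s$ times gives $\omega^s\Delta_{ij}(\omega)=P(\omega)+R(\omega)$, where $P$ is a polynomial of degree less than $s$ and $\|R\|_{L^2}\le C$. By scaling and the equivalence of norms on such polynomials,
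$$\|\omega^{-s}P\|_{L^2(|\omega|>\Omega)}\le C\Omega^{-s}\|P\|_{L^2(-\Omega,\Omega)}\le C\big(\tau\sqrt\Omega+\Omega^{-s}\big).$$
Hence $\|\Delta_{ij}\|_{L^2}\le C\Omega^{-s}$, and Plancherel's theorem completes the proof. ∎

### A.4. Proof of Theorem 1(a)

By (1) and the Cauchy–Schwarz inequality,
$$\int|\mathcal C\cap[0,1]|\,\mathbf 1\{\operatorname{diam}\mathcal C>x\}\,d\mathcal P\le Ce^{-cx}.\tag{13}$$
So the expected number of clusters that meet two of the sampling windows is at most $CTe^{-c\sqrt T}$. Deleting these clusters makes the windows independent. The joint law of the windows is thus within $CT^2e^{-c\sqrt T}$, in total variation, of that of independent copies.

By (1), the $k$-th moment of $\tilde N(I)$ is at most $C_k(\log T)^k$. We may therefore truncate at $\tilde N(I)\le T^{1/16}$, with an error in probability and in expectation smaller than any power of $1/T$. The truncated statistics (6) are bounded by $T^{1/16}$. They are $T$-Lipschitz in the finitely many parameters of a $q$-probe.

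Apply Hoeffding's inequality on a net of polynomial size. With probability at least $1-C/T$, all the averages are within $T^{-1/8}$ of their expectations. On this event, the expectations under $\theta_T$ and $\theta$ differ by at most $3T^{-1/8}$.

It remains to pass from (6) to $J$. The exponential formula for Poisson processes gives
$$\mathbb EX(a)=\exp\int\Big(\prod_{\mathcal C\cap I}a-1\Big)\,d\mathcal P.$$
Its modulus is at least $\exp(-2|I|\sum_i\Lambda_i)$, which exceeds $T^{-1/32}$ when $c_1$ is small. Mecke's formula and (13) give
$$\frac{\mathbb E[\tilde N([0,1])X(a)]}{\mathbb EX(a)}=Q_\theta(a)+O(T^{-c}),\qquad Q_\theta(a):=\int|\mathcal C\cap[0,1]|\prod_{\mathcal C}a\;d\mathcal P.$$
Since $|Q|\le C$, it follows that $|Q_{\theta_T}-Q_\theta|\le CT^{-c}$ on all $q$-probes.

Time shifts of a $q$-probe are $q$-probes. The average of $Q_\theta(\lambda a)$ over the shifts of $a$ equals $\lambda\,\partial_\lambda J_\theta(\lambda a)$. Apply the Schwarz lemma in $\lambda$ to the difference between the two models, and integrate over $0\le\lambda\le1$. This shows that $\theta_T$ and $\theta$ are $CT^{-c}$-close, so Theorem 2 applies. On the exceptional event, the loss is bounded by (A2). ∎

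### A.5. Proof of Theorem 1(b)

The base model has $\mu_i=1$, $G_{ii}(t)=g(t)=e^{-t/2}/4$, and no cross-excitation. The alternative replaces $G_{11}$ by $g+\delta$, where
$$\delta(t)=A\sum_{l=0}^n(-1)^l2^{-n}\binom nl\psi(nt-l)$$
and $\psi\neq0$ is a fixed smooth function supported in $(0,1)$. Choose $A>0$ so that $\|\delta\|_{L^2}=n^{-s}$.

The summands have disjoint supports in $(0,2)$. Hence $\|\delta^{(k)}\|_{L^2}\le Cn^{k-s}$ for $k\le s$, and $A\le Cn^{1-s}$. Also $\int\delta=0$. Both models thus lie in $\Theta$ for large $n$, and their family trees have the same law.

Let $\phi_v$ be the density of $\mathcal N(0,v)$. The $L^2$ norm of the Hermite polynomials gives $\|\phi_v^{(n)}\|_{L^1}\le\sqrt{n!}\,v^{-n/2}$. Since $\delta$ is an $n$-th finite difference with step $1/n$,
$$\|\delta*\phi_v\|_{L^1}\le C(2n)^{-n}\|\phi_v^{(n)}\|_{L^1}\le C2^{-n}\qquad\text{for }v\ge1/n.$$

Condition on a family tree with at most $\sigma^2n$ events, and change the law of its delays one edge at a time. Suppose that the subtree below the current edge has $k$ events. The mean of their $k$ Gaussian errors is independent of the deviations from that mean, and has variance $\sigma^2/k\ge1/n$. The recorded times depend on this mean and on the delay of the edge only through their sum. Each change therefore costs at most $C2^{-n}$ in total variation.

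Larger trees are controlled by (1). The set of translations for which a cluster meets $[0,T]$ has measure at most $T|\mathcal C|$. So, on the clusters that meet $[0,T]$, the two intensity measures differ in total variation by at most
$$CT\big(n^22^{-n}+e^{-cn}\big).$$
This also bounds the total variation distance between the laws of the observations. It is less than $1/2$ for $n=\lceil C\log T\rceil$ with $C$ large. Le Cam's two-point inequality then gives a risk of at least $cn^{-s}$. ∎

### A.6. Proof of Theorem 3

Let $K=C_1\log T$ with $C_1$ large. Put $B=K^{1/\kappa}$ and $\Omega=\sqrt{KB}$, so that $B=o(\Omega)$ and $\Omega^{-s}\asymp r_T$. Define $\delta$ by
$$\hat\delta(\omega)=\Omega^{-s}E(\omega)\sum_\pm\big(1-\mathrm i(\omega\pm\Omega)\big)^{-s-2},\qquad E(\omega)=\exp\Big(-K\int_{-B}^B\frac{dx}{1-\mathrm i(\omega-x)}\Big).$$
The function $E$ is holomorphic and bounded by one on $\operatorname{Im}\omega>-1$. On the real line, $|E|\le e^{-\pi K/4}$ on $[-B,B]$, and $|E|\ge c$ on $[\Omega,\Omega+1]$. In particular, $\|\delta\|_{L^2}\ge c\Omega^{-s}$.

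By symmetry and the Paley–Wiener theorem, $\delta$ is real and vanishes for $t\le0$. Moving the contour to $\operatorname{Im}\omega=-1/2$ gives
$$|\delta(t)|\le C\Omega^{-s}e^{-t/2},\qquad\|e^{t/2}\delta^{(l)}\|_{L^2}\le C\quad(l\le s),$$
with $C$ depending only on $s$. So $g+\delta$ is an admissible kernel, with $g$ as in Appendix A.5.

*(a)* Compare the base model of Appendix A.5 with the one in which $G_{11}=g+\delta$. Only the cumulants of type 1 change. The factorial cumulants are generated by (7), with $xH_{jj}$ replaced by $G_{11}$ and $f$ by $\varphi f$. Each spectrum of order at most $k$ is thus $\prod_v\varphi(\omega_v)$ times a fixed polynomial in the values of $(1-\hat G_{11})^{-1}$ at sub-sums of the $\omega_v$.

If all sub-sums lie in $[-B,B]$, the two spectra differ by at most $Ce^{-\pi K/4}$. Otherwise some $|\omega_v|$ exceeds $B/k$, and both spectra are at most $Ce^{-cK}$ in modulus. In either case, the difference is at most $1/T$ when $C_1$ is large.

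*(b)* Modify the base model by setting $G_{22}=0$, and let $G_{21}$ be either $g$ or $g+\delta$. Given the true events $t_l$ of type 1, the recorded events of type 2 form a Poisson process with intensity $1+\sum_l(G_{21}*F_2)(t-t_l)$. The laws of the observations therefore differ by at most $CT\|\delta*F_2\|_{L^1}$ in total variation.

We have $\|\delta*F_2\|_{L^\infty}\le\int|\hat\delta\varphi|\le Ce^{-cK}$ and $\int e^{c|t|}|\delta*F_2|\,dt\le C$. Hence $\|\delta*F_2\|_{L^1}\le T^{-2}$ when $C_1$ is large. Le Cam's inequality completes the proof. ∎
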